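\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}

\title[Regressogram selection in logistic regression]
{Regressogram selection in logistic regression: one penalty is minimax on every stable class}
\author{Claude}
\date{Autonomous unpublished manuscript}

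\begin{document}

\begin{abstract}
We study the selection of a regressogram among all interval partitions in fixed design logistic regression. For a partition with $D$ cells, we replace the usual complexity $D\log(en/D)$ by a quantity which is essentially $D$ plus the total variation of the logarithms of the cell lengths. The penalized maximum likelihood estimator is computable in $O(n^2)$ operations and satisfies an oracle inequality without any assumption. Our main result is a converse which holds for every regression function: the oracle bound is at most a universal constant times the minimax risk over the functions that oscillate less, up to a change of time. Hence a single estimator is minimax, within a universal constant and for every $n$, on every class which is stable under reducing oscillations and slowing down time. The same holds in Gaussian regression.
\end{abstract}

\maketitle

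\noindent{\bf AMS MSC}: Primary 62G08, 62C20, Secondary 62J12.

\section{Introduction}

Let $Y_1,\dots,Y_n$ be independent binary observations attached to ordered deterministic design points, which we label $1,\dots,n$, and suppose that
\begin{equation}\label{model}
\E_{f_0}(Y_i)=p_{f_0}(i)=\frac{\exp f_0(i)}{1+\exp f_0(i)},
\end{equation}
where $f_0$ is unknown and arbitrary. A regressogram estimates $p_{f_0}$ by averaging the data on the cells of a partition into intervals. The difficulty is to choose the partition.

Kwemou, Taupin and Tocquet \cite{KTT} choose it by penalized maximum likelihood, following Birg\'e and Massart \cite{BM}. They assume that $p_{f_0}$ stays away from $0$ and $1$ and that each cell has at least a multiple of $\log^2n$ points. They obtain an oracle inequality with a penalty of order $D/n$ for regular partitions with $D$ cells, and of order $D\log(en/D)/n$ for irregular ones. The same alternative is met in density estimation and in segmentation, see Barron, Birg\'e and Massart \cite{BBM}, Lebarbier \cite{Leb}, Cleynen and Lebarbier \cite{CL}, and Rozenholc \textit{et al.} \cite{RMG}. The small collection approximates jumps poorly, while the large one pays a logarithm even for smooth functions. In Gaussian regression, this logarithm is unavoidable in the worst case when $D\geq3$, and it becomes $\log\log n$ when $D=2$ (Gao, Han and Zhang \cite{GHZ}). This does not say what a given partition should cost.

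A broader question lies behind this one. An oracle inequality compares an estimator with a benchmark which is specific to the method, and optimality is checked afterwards, one class of functions at a time. Is there a penalty whose benchmark measures the statistical difficulty itself, on all classes at once?

Several partial answers are known. Thresholding in an orthonormal basis is minimax up to a logarithmic factor on all solid orthosymmetric classes (Donoho \cite{D93}). Recursive dyadic partitions, studied by Donoho \cite{D97}, give rates free of logarithms on particular classes, such as functions of bounded $\alpha$-variation (Baraud and Birg\'e \cite{BB}), but they spend about $\log(n/D)$ cells on each jump. For $D$ well separated jumps, the risk bound of Guntuboyina \textit{et al.} \cite{GLCS} for total variation denoising is of order $D\log(en/D)/n$. Penalties depending on the cell lengths $\ell_j$ were used for change-point problems by Zhang and Siegmund \cite{ZS} and by Verzelen \textit{et al.} \cite{VFLR}. The latter is the closest to ours. It is of order $D+\sum_j\log(n/\ell_j)$, which is at least $D\log D$ for every partition.

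In this paper we answer both questions for regressograms. There are two parts.

First, we introduce a complexity $\Delta(m)$ which charges the ratios between the lengths of neighbouring cells. It is never larger than a multiple of $D\log(en/D)$, and it is of order $D$ when neighbouring cells have comparable lengths, wherever the breakpoints lie. It violates the usual summability condition on the weights. We nevertheless prove an oracle inequality with the penalty $\kappa\Delta(m)/n$, with no condition on $f_0$ or on the cells (Theorem~\ref{upper}).

Second, and this is the main result, we prove a lower bound for \emph{every} function $f_0$ (Theorem~\ref{lower}). Suppose that a statistician is told the oscillation of $f_0$ on each interval, as an upper bound valid up to a change of time. In the worst case compatible with this information, he cannot beat our oracle bound at $f_0$ by more than a universal constant. It follows that the selected regressogram is minimax, with no logarithmic loss, on every class which is stable in the sense of Definition~\ref{stable} (Theorem~\ref{adapt}). This covers arbitrary moduli of continuity, generalized variations, step functions with any number and spacing of jumps, piecewise H\"older functions, and all their unions and intersections. On each such class, bounded or not, logistic regression and Gaussian regression have minimax risks of the same order (Theorem~\ref{gauss}).

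Some ingredients are borrowed. The use of discretized parameters with the Hellinger affinity goes back to Barron and Cover \cite{BC}. The recursion \eqref{V} has the form of the pruning recursion of CART, see \cite{D97}, and we apply it to the three dyadic lattices of Lerner and Nazarov \cite{LN}. Comparison with a statistician who knows the target up to a transformation is in the spirit of Orlitsky and Suresh \cite{OS}.

Section~\ref{S2} describes the framework. The penalty and the oracle inequality are given in Section~\ref{S3}, and the optimality results in Section~\ref{S4}. Section~\ref{S5} contains the proofs, except for three lemmas which are proved in Section~\ref{S6}.

\section{Model and framework}\label{S2}

Let $\cX=\{1,\dots,n\}$. Functions on $\cX$ are identified with vectors, and we write $\|f\|^2=\sum_if(i)^2$ and $\|f\|_n^2=\|f\|^2/n$. For $p,q\in[0,1]^n$, the contrast and the Hellinger loss are
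\begin{align*}
\gamma_n(p)&=-\frac1n\sum_{i=1}^n\big\{Y_i\log p(i)+(1-Y_i)\log(1-p(i))\big\},\\
h^2(p,q)&=\frac1n\sum_{i=1}^n\Big\{1-\sqrt{p(i)q(i)}-\sqrt{(1-p(i))(1-q(i))}\Big\},
\end{align*}
with $0\log0=0$. We denote by $\PP_f$ the law of the sample and put $\mathcal K(f_0,f)=\KL(\PP_{f_0},\PP_f)/n$. The second derivative of $\log(1+e^x)$ is at most $1/4$, so that
\begin{equation}\label{KL}
\mathcal K(f_0,f)\leq\|f_0-f\|_n^2/8 .
\end{equation}

Let $\cM$ be the collection of all partitions of $\cX$ into intervals. An element $m$ is given by breakpoints $0=t_0<t_1<\dots<t_D=n$, where $D=D_m$. Its $j$th cell $(t_{j-1},t_j]$ has $\ell_j=t_j-t_{j-1}$ points. Let $S_m$ be the space of functions which are constant on each cell. The regressogram $\hat p_m$ minimizes $\gamma_n$ over $S_m\cap[0,1]^n$; on each cell it equals the mean of the observations. Given $\mathrm{pen}:\cM\to\R_+$, we select
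\begin{equation}\label{crit}
\hat m\in\arg\min_{m\in\cM}\{\gamma_n(\hat p_m)+\mathrm{pen}(m)\},\qquad \tilde p=\hat p_{\hat m}.
\end{equation}
We shall compare $\tilde p$ with all estimators, through the minimax risk of a class $\cF\subset\R^n$,
$$
R_n(\cF)=\inf_{\hat p}\sup_{f\in\cF}\E_f[h^2(p_f,\hat p)].
$$
The letters $c$ and $C$ denote positive universal constants, which may change from line to line, and $\log^+=\max(\log,0)$.

\section{Oracle inequality for irregular partitions}\label{S3}

\subsection{Choice of the penalty}
The first and last cells have only one free endpoint and are treated separately. Put $\ell_1^*=\ell_D^*=n$, and $\ell_j^*=\ell_j$ for $1<j<D$. Define
\begin{equation}\label{Delta}
\Delta_0(m)=D+\sum_{j=1}^{D-1}\Big|\log\frac{\ell^*_{j+1}}{\ell^*_j}\Big|,
\qquad
\Delta(m)=\Delta_0(m)+\log\log\frac{en}{\ell_1}+\log\log\frac{en}{\ell_D}.
\end{equation}
Comparing each length with $n/D$, and using $\sum_j\log^+(D\ell_j/n)\leq D$ and $\log\log(ex)\leq\log x$ for $x\geq1$, we get
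$$
\Delta(m)\leq7D+2\sum_{j=1}^D\log^+\frac{n}{D\ell_j}\leq7D\log\frac{en}{D}.
$$
Thus $\Delta(m)\leq9D$ if all cells have at least $n/(2D)$ points. By \eqref{Delta}, $\Delta(m)$ is also of order $D$ if the ratios $\ell_{j+1}/\ell_j$ lie in $[1/2,2]$, although the lengths may then vary widely.

\subsection{Risk bound}

\begin{theo}\label{upper}
Consider Model \eqref{model}. Let $\kappa\geq200$, and let $\tilde p$ be given by \eqref{crit} with $\mathrm{pen}(m)=\kappa\Delta(m)/n$. For every $n$ and every $f_0$,
$$
\E_{f_0}[h^2(p_{f_0},\tilde p)]\leq8\min_{m\in\cM}\Big\{\inf_{f\in S_m}\mathcal K(f_0,f)+\mathrm{pen}(m)\Big\}.
$$
In particular $\E_{f_0}[h^2(p_{f_0},\tilde p)]\leq8\kappa\,\cO_n(f_0)$, where
$$
\cO_n(f)=\min_{m\in\cM}\Big\{\inf_{g\in S_m}\|f-g\|_n^2+\frac{\Delta(m)}n\Big\}.
$$
\end{theo}

Up to constants, this contains both the regular and the irregular bounds of \cite{KTT}, without their assumptions. It cannot come from a union bound over $\cM$. Indeed, when $D\geq 2$ and $n/D$ is large, the logarithm of the number of partitions with $D$ cells and $\Delta(m)\leq9D$ is of order $D\log(n/D)$. The proof only encodes each breakpoint up to a fraction of the length of the adjacent cells. Its exact position is handled by a martingale inequality, at a constant cost.

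\begin{remark}
The estimator can be computed in $O(n^2)$ operations. Let $F(s,t)$ be the least accumulated criterion over the partitions of $(0,t]$ with last cell $(s,t]$. Put $\lambda(s,t)=\log n$ if $s=0$ or $t=n$, and $\lambda(s,t)=\log(t-s)$ otherwise. Then $F(t,t')$ is the sum of a term depending only on the cell $(t,t']$ and of
$\min_s\{F(s,t)+(\kappa/n)|\lambda(s,t)-\lambda(t,t')|\}$.
Since $\lambda$ is monotone in each argument, two running minima over $s$ give these values for all $t'$ in $O(n)$ operations.
\end{remark}

\section{Optimality of the selected regressogram}\label{S4}

\subsection{Stable classes}
A function $f$ on $\cX$ is extended to $\Z$ by $f(x)=f(1)$ for $x<1$ and $f(x)=f(n)$ for $x>n$. Its oscillation on an interval $I$ is $\osc(f,I)=\max_If-\min_If$.

\begin{defi}\label{stable}
A \emph{time change} is a map $\phi:\cX\to\Z$ such that $\phi(i+1)-\phi(i)\in\{0,1\}$ for all $i<n$. It is \emph{mild} if it takes no value more than twice. We denote by $\cN(f)$ the set of all $g\in\R^n$ for which there is a time change $\phi$ such that
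$$
\osc(g,I)\leq\osc(f\circ\phi,I)\quad\text{for every interval }I\subset\cX,
$$
and by $\cN_2(f)$ the subset obtained with mild time changes. For $A\geq1$, a nonempty class $\cF$ is \emph{$A$-stable} if $\cN(f/A)\subset\cF$ for all $f\in\cF$. It is \emph{stable} if this holds with $A=1$.
\end{defi}

A time change translates and stretches the graph of $f$, and a mild one multiplies lengths by at most two. So a class is stable when translating, stretching and reducing oscillations do not lead out of it. The following classes are stable, directly from the definition.
\begin{itemize}
\item The functions with $\osc(f,[s,t])\leq\omega(t-s)$ for all $s\leq t$, where $\omega$ is any nonnegative nondecreasing function.
\item The functions with $\sum_k\Phi(\osc(f,[s_k,t_k]))\leq1$ whenever $s_1<t_1\leq s_2<t_2\leq\cdots$ and $t_k-s_k\leq r$, where $\Phi$ is nondecreasing and $\Phi(0)=0$. The case $r=1$ includes first order Sobolev balls. The case $r=n$ includes balls for the total variation and the $\alpha$-variation.
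\item The step functions with at most $k$ jumps, at mutual distances at least $\delta$.
\item The functions which have a given modulus of continuity on each of at most $k$ unspecified pieces.
\item Arbitrary unions and intersections of stable classes.
\end{itemize}

\subsection{A lower bound for each function}

\begin{theo}\label{lower}
There is a universal constant $C$ such that, for every $n$ and every $f\in\R^n$,
$$
\cO_n(f)\leq C\,R_n(\cN(f))
\qquad\text{and}\qquad
\cO_n(f)\leq C\max\{1,\osc(f,\cX)\}^2\,R_n(\cN_2(f)).
$$
\end{theo}

Each left hand side is the benchmark that $\tilde p$ attains with no information on $f$. On the right hand sides the estimator may be designed for $f$. The proof turns a failure of approximation into a hard estimation problem. If $\cO_n(f)$ is large, we extract disjoint bumps from the oscillations of $f$ and choose their heights so that either their presence, or their positions after a random time change, cannot be recovered.

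The same argument shows that $\Delta(m)$ is the price to pay for the partition $m$ as soon as its position is unknown and its lengths are known only within a factor two.

\begin{prop}\label{price}
Let $m\in\cM$ have cells of at least $2+\log_2n$ points, and let $\cF_m=\{g\circ\phi:\ g\in S_m,\ \phi\text{ a mild time change}\}$. Then $R_n(\cF_m)\geq c\,\Delta(m)/n$.
\end{prop}

\subsection{Adaptive estimation}
For $A\geq1$ we have $\cO_n(f)\leq A^2\cO_n(f/A)$. Theorems~\ref{upper} and~\ref{lower} therefore give the following result at once.

\begin{theo}\label{adapt}
Let $\tilde p$ be the estimator of Theorem~\ref{upper} with $\kappa=200$. There is a universal constant $C$ such that, for every $n$ and every $A$-stable class $\cF$,
$$
R_n(\cF)\leq\sup_{f\in\cF}\E_f[h^2(p_f,\tilde p)]\leq1600\sup_{f\in\cF}\cO_n(f)\leq CA^2R_n(\cF).
$$
\end{theo}

The estimator does not depend on $\cF$, and $\cF$ may depend on $n$ in any way. The theorem also identifies the minimax risk of every stable class, up to a constant, with the deterministic quantity $\sup_{\cF}\cO_n$.

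\subsection{Gaussian regression}
Suppose now that $Y_i=f_0(i)+\varepsilon_i$ with independent standard normal errors. Let $R_n^G(\cF)$ be the minimax risk for the loss $\|\cdot\|_n^2$. Let $\hat f_m$ be the projection of $Y$ on $S_m$, and let $\tilde f=\hat f_{\hat m}$, where $\hat m$ minimizes $\|Y-\hat f_m\|^2/2+200\Delta(m)$.

\begin{theo}\label{gauss}
For every $n$ and every $f_0\in\R^n$,
$$
\E_{f_0}\|\tilde f-f_0\|_n^2\leq3200\,\cO_n(f_0)\leq C\,R_n^G(\cN_2(f_0)).
$$
Consequently, on every stable class $\cF$, the estimator $\tilde f$ is minimax within a universal constant, and $c\,R_n^G(\cF)\leq R_n(\cF)\leq C\,R_n^G(\cF)$.
\end{theo}

\begin{remark}
The constants have not been optimized, and $\kappa=200$ is not a practical recommendation. The results concern a one-dimensional design and regularity measured by oscillations, which is the natural range of regressograms. Classes defined by higher derivatives, or by constraints on the signs of the increments, are in general not stable.
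\end{remark}

\section{Proofs}\label{S5}

\subsection{Notations and technical tools}
In both models $\KL(\PP_g,\PP_{g'})\leq\|g-g'\|^2/2$, by \eqref{KL} in the logistic case. We use the following forms of the lemmas of Assouad and Fano.

\begin{lem}\label{tools}
Let $\cG\subset\R^n$ and $\cR=\inf_{\hat g}\sup_{g\in\cG}\E_g\|\hat g-g\|^2$.
\begin{itemize}
\item[(i)] Let $v_1,\dots,v_q$ have disjoint supports and norms at most $1$. If $\cG$ contains $\sum_{j\in B}v_j$ for all $B\subset\{1,\dots,q\}$, then $\cR\geq\sum_j\|v_j\|^2/16$.
\item[(ii)] Let $g$ be a random element of a finite subset of $\cG$, with $\|g\|^2\leq b$. If $\PP(\|g-z\|^2\leq r)\leq e^{-b-2}$ for every $z\in\R^n$, then $\cR\geq r/2$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Draw $B$ uniformly. By Pinsker's inequality, two hypotheses which differ only by $v_j$ are at total variation distance at most $1/2$. Every decision on whether $j\in B$ is then wrong with probability at least $1/4$. When the decision closest to $\hat g$ is wrong, the squared error on the support of $v_j$ is at least $\|v_j\|^2/4$.

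(ii) For two probabilities $P,P'$ and an event $\Omega$, data processing gives $P(\Omega)\log(1/P'(\Omega))\leq\KL(P,P')+\log2$, see \cite{GMS}. Let $P$ be the joint law of $(g,Y)$, let $P'$ be the law under which $Y\sim\PP_0$ independently of $g$, and let $\Omega=\{\|\hat g-g\|^2\leq r\}$. Then $P(\Omega)\leq(b/2+\log2)/(b+2)\leq1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{upper}}\label{proofupper}
We prove the first inequality of Theorem~\ref{gauss} at the same time. In the logistic model, let $P_a$ be the Bernoulli law with mean $\sin^2a$, for $a\in\mathbb A=[0,\pi/2]$. In the Gaussian model, let $P_a=N(a,1)$, for $a\in\mathbb A=\R$. Let $u_i\in\mathbb A$ be the true parameter of $Y_i$, and put
$$
\Lambda_i(a)=\log\frac{dP_a}{dP_{u_i}}(Y_i),\qquad\Lambda(g)=\sum_{i=1}^n\Lambda_i(g(i)).
$$
The expectation of $e^{\Lambda_i(a)/2}$ equals $\cos(a-u_i)$ in the first model and $e^{-(a-u_i)^2/8}$ in the second. In both cases $\xi_i(a)=\Lambda_i(a)/2+(a-u_i)^2/16$ satisfies
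\begin{equation}\label{xi}
\E e^{\xi_i(a)}\leq e^{-(a-u_i)^2/16}.
\end{equation}
For $m\in\cM$ put $k_j=\lfloor\log_2\ell_j\rfloor$. Let $G_m$ be the set of elements of $S_m$ whose value on the $j$th cell belongs to $\mathbb A_{k_j}$ for all $j$, where $\mathbb A_k=\mathbb A\cap(\pi/4+2^{-k/2}\Z)$. The next lemma is proved in the Appendix.

\begin{lem}\label{maximal}
If the random functions $\xi_1,\dots,\xi_n$ are independent and satisfy \eqref{xi}, then
$$
\Xi=\max_{m\in\cM}\sup_{g\in G_m}\Big\{\sum_{i=1}^n\xi_i(g(i))-84\Delta(m)\Big\}
$$
satisfies $\E e^{\Xi/4}\leq1$. In particular $\E\,\Xi\leq0$.
\end{lem}

Let $\hat g\in\mathbb A^n$ be the parameter of the selected regressogram. Round each of its values to the first grid point in the direction of $\pi/4$. This gives $\bar g\in G_{\hat m}$ with $\|\hat g-\bar g\|^2\leq2D_{\hat m}$. For Bernoulli laws with means $q\leq p\leq1/2$ and $p>0$, the divergence of the first from the second is at most
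$$
\frac{(p-q)^2}{p(1-p)}\leq8(\sqrt p-\sqrt q)^2 .
$$
By symmetry, $\KL(P_{a},P_{a'})\leq8(a-a')^2$ whenever $a'$ lies between $a$ and $\pi/4$. This also holds in the Gaussian model. Since $\hat g$ matches the empirical mean on each cell,
$$
\Lambda(\hat g)-\Lambda(\bar g)=\sum_{i=1}^n\KL(P_{\hat g(i)},P_{\bar g(i)})\leq16D_{\hat m}.
$$

Fix $m\in\cM$ and $f\in S_m$, and let $g$ be the parameter corresponding to $f$. By the definition of $\hat m$,
$$
\Lambda(\bar g)\geq\Lambda(g)-\kappa\Delta(m)+(\kappa-16)\Delta(\hat m).
$$
By the definition of $\Xi$, we have $\Lambda(\bar g)+\|\bar g-u\|^2/8\leq168\Delta(\hat m)+2\Xi$. As $\kappa\geq200$, it follows that
$$
\tfrac18\|\bar g-u\|^2+16\Delta(\hat m)\leq-\Lambda(g)+\kappa\Delta(m)+2\Xi .
$$
Now $\|\hat g-u\|^2\leq2\|\bar g-u\|^2+4D_{\hat m}$. Taking expectations, we get
$$
\E\|\hat g-u\|^2\leq16\big\{\KL(\PP_{f_0},\PP_f)+\kappa\Delta(m)\big\}.
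$$
This is the Gaussian bound. In the logistic model, $nh^2(p_{f_0},\tilde p)=\sum_i\{1-\cos(\hat g(i)-u_i)\}\leq\|\hat g-u\|^2/2$, which proves the first assertion of Theorem~\ref{upper}. The second follows from \eqref{KL}. \qed

\subsection{Proof of Theorems~\ref{lower} and~\ref{gauss}}
Fix $f$. We treat three cases together:
\begin{itemize}
\item[(a)] the logistic model, with $\cG=\cN(f)\cap[0,1]^n$;
\item[(b)] the logistic model, with $\osc(f,\cX)\leq1$ and $\cG=\cN_2(f)\cap[0,1]^n$;
\item[(c)] the Gaussian model, with $\cG=\cN_2(f)$.
\end{itemize}
Let $\cR$ be as in Lemma~\ref{tools}. We shall prove that
\begin{equation}\label{goal}
n\,\cO_n(f)\leq C\cR .
\end{equation}
This is enough. In case (c), $\cR=nR_n^G(\cG)$. In cases (a) and (b), given $\hat p$, let $\hat g$ be its logit projected on $[0,1]^n$. The logistic function has slope at least $0.19$ on $[0,1]$, so for $g\in\cG$ we have $h^2(p_g,\hat p)\geq\|p_g-\hat p\|_n^2/2\geq\|g-\hat g\|_n^2/60$. Hence $\cR\leq60nR_n(\cG)$. The second inequality of Theorem~\ref{lower} follows from case (b) applied to $f/\max\{1,\osc(f,\cX)\}$. The last assertion of Theorem~\ref{gauss} holds because both minimax risks are then of order $\sup_\cF\cO_n$.

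Since $\cG$ contains the constants $0$ and $n^{-1/2}$, Lemma~\ref{tools}(i) gives $\cR\geq1/16$. Additive constants can therefore be absorbed in $C\cR$.

For $x,y\in\Z$, let $d(x,y)$ be the oscillation of $f$ on the interval with endpoints $x$ and $y$. This is a pseudo-distance, and it increases with the interval. For $Q=[s,t]$ with integer endpoints, write $|Q|=t-s$ and define a bump and its energy by
$$
b_Q(x)=\min\{d(s,x),d(x,t)\}\,\mathbf 1_Q(x),\qquad E(Q)=\sum_{x\in\Z}b_Q(x)^2 .
$$
Then $b_Q$ is $1$-Lipschitz for $d$, it vanishes at $s$ and $t$, and $b_Q\leq b_{Q'}$ if $Q\subset Q'$.

Let $H=\lceil\log_2n\rceil$. A \emph{block} of level $l\in\{0,\dots,H\}$ is an interval $[k2^l,(k+3)2^l]$ with $k\in\Z$. If $l\geq1$, its two halves are the blocks of level $l-1$ with indices $2k$ and $2k+3$. We call them its children. By parity, each block of level less than $H$ has exactly one parent. Define recursively
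\begin{equation}\label{V}
V(Q)=\min\{E(Q),\,1+S(Q)\},\qquad S(Q)=\sum_{Q'\text{ child of }Q}V(Q'),
\end{equation}
with $S(Q)=0$ at level $0$. The \emph{roots} are the three blocks of level $H$ with $k\in\{-2,-1,0\}$, and $V^*$ is the sum of $V$ over the roots. A block counts among its own descendants. The proof rests on three statements.
\begin{enumerate}
\item[(R-1)] There exist $m\in\cM$ and $g\in S_m$ with $\|f-g\|^2+\Delta_0(m)\leq20(V^*+1)$.
\item[(R-2)] $V^*\leq C\cR$.
\item[(R-3)] If $I$ consists of the first $\ell$ or of the last $\ell$ points of $\cX$, then
$$\min\{\ell\osc(f,I)^2,\ \log\log(en/\ell)\}\leq C\cR .$$
\end{enumerate}

Let us deduce \eqref{goal}. By (R-1) and (R-2), $\|f-g\|^2+\Delta_0(m)\leq C\cR$. It remains to control the two end terms in \eqref{Delta}, which vanish if $D=1$. Let $D\geq2$ and consider the left one. If $D\geq3$, then
\begin{equation}\label{end}
\log\log(en/\ell)\leq\log(n/\ell_2)\leq\Delta_0(m)\qquad\text{for }\ell_2\leq\ell\leq n .
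\end{equation}
If $\ell_2<\ell_1$, the left term is at most $\Delta_0(m)$, by \eqref{end} when $D\geq3$ and because $\ell_1>n/2$ when $D=2$. If $\ell_2\geq\ell_1$, apply (R-3) to $I=[1,2\ell_1]$, and put $\epsilon=\osc(f,I)$. Either the left term is at most $C\cR$, or $\ell_1\epsilon^2\leq C\cR$. In the latter case, merge the first two cells and keep the value $g_2$ of $g$ on the second. For $1\leq x\leq\ell_1$,
$$
|f(x)-g_2|\leq\epsilon+|f(x+\ell_1)-g(x+\ell_1)|,
$$
so the squared error remains at most $C\cR$. The quantity $\Delta_0$ does not increase. The new left term is zero if $D=2$, and is bounded by \eqref{end} otherwise. We then treat the right end in the same way, which cannot shorten the first cell. This proves \eqref{goal}.

\medskip
\noindent$\bullet$ \textit{Proof of (R-1).}
Visit the blocks starting from the roots. If $V(Q)=E(Q)$, put $Q$ in a set $\mathcal L$ and do not go below it. Otherwise put $Q$ in a set $\mathcal I$ and visit its children, if any. Then
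$$
V^*=\#\mathcal I+\sum_{Q\in\mathcal L}E(Q),
$$
and each descendant of a root either belongs to $\mathcal I$ or is contained in a member of $\mathcal L$.

For a dyadic interval $J=[k2^l,(k+1)2^l]\subset[0,2^H]$, the concentric triple $3J$ is a block. Its ancestor of level $H$ contains $J$, hence is a root. Starting from $[0,2^H]$, halve an interval $J$ as long as $|J|\geq2$ and $3J\in\mathcal I$. We obtain intervals $J_r=[a_{r-1},a_r]$, $1\leq r\leq q$, with $q\leq\#\mathcal I+1$. If $|J_r|\geq2$, then $3J_r$ is contained in a member of $\mathcal L$. Put $y_r=\log_2|J_r|$. The tree of halvings has $2(q-1)$ edges, and a walk from its root through all its leaves in order and back uses each edge twice. So the sequence $H,y_1,\dots,y_q,H$ has total variation at most $4q$.

Let $\tau_r$ be the largest integer $x\in[a_{r-1},a_r)$ with $d(a_{r-1},x)\leq d(x,a_r)$. Put $\tau_0=-\infty$, $\tau_{q+1}=+\infty$, and $B_r=(\tau_r,\tau_{r+1}]\cap\Z$ for $0\leq r\leq q$. Then $a_r\in B_r$. Give $g$ the value $f(a_r)$ on $B_r$. By monotonicity of $d$, we have $|f-g|\leq b_{J_r}$ on $J_r$, and this bump is zero if $|J_r|=1$.

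Some of these cells may be too small. For $0<r<q$, call $B_r$ \emph{short} if $\#B_r<\min(|J_r|,|J_{r+1}|)/2$. Two adjacent cells are never both short, because $B_r\cup B_{r+1}$ contains the integers of $J_{r+1}$. Share each short $B_r$ between its neighbours: a point $x$ joins $B_{r-1}$ if $d(a_{r-1},x)\leq d(x,a_{r+1})$, and joins $B_{r+1}$ otherwise. The cells remain intervals, and the error at such a point becomes at most $b_{J_r\cup J_{r+1}}(x)$. The longer of $J_r$ and $J_{r+1}$ has length at least $2$, and its triple contains both. Thus, at each $x\in\cX$, the error is zero or is at most $b_Q(x)$ for some $Q\in\mathcal L$. Hence
$$
\|f-g\|^2\leq\sum_{Q\in\mathcal L}E(Q).
$$

A remaining cell with index $0<r<q$ has between $\min(|J_r|,|J_{r+1}|)/2$ and $3\max(|J_r|,|J_{r+1}|)$ points. The binary logarithm of its size is therefore within $2+|y_{r+1}-y_r|$ of $y_r$. The sequence of these logarithms, with $H$ added at both ends, has total variation at most $4q+2(2q+4q)=16q$. Let $m$ be the trace of the partition on $\cX$. Passing to the sequence $(\log_2\ell_j^*)$ deletes some terms and replaces $H$ by $\log_2n$ at the ends. So $\Delta_0(m)\leq(q+1)+16q+2\leq20q$, and (R-1) follows.

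\medskip
\noindent$\bullet$ \textit{Proof of (R-2).}
If $H<5$, then $V^*\leq93$. Otherwise $V^*$ is at most $93$ plus the sum of $V$ over $96$ blocks of level $H-5$. It is enough to bound $V(Q_0)$ for one such block $Q_0$. Its length $L$ satisfies $5L\leq n$. For a set $\mathcal B$ of descendants of $Q_0$, let $T(\mathcal B)$ be the set of blocks on the paths from $Q_0$ to the members of $\mathcal B$, ends included. We need two combinatorial lemmas, which are proved in the Appendix.

\begin{lem}\label{antichain}
There are a family $\mathcal A$ of descendants of $Q_0$ with disjoint interiors and numbers $0\leq e_Q\leq E(Q)$ such that
$$
\sum_{Q\in\mathcal A}e_Q\geq\frac{V(Q_0)}2,\qquad\text{and}\qquad\sum_{Q\in\mathcal B}e_Q\leq2\,\#T(\mathcal B)\quad\text{for all }\mathcal B\subset\mathcal A .
$$
\end{lem}

\begin{lem}\label{span}
Let $\mathcal B=\{P_1,\dots,P_q\}$ be descendants of $Q_0$ with disjoint interiors and left endpoints $x_1<\dots<x_q$. Put $x_0=\min Q_0-L$, $\delta_j=x_j-x_{j-1}$ and $\Gamma(\mathcal B)=\sum_j\log_2^+(\delta_j/|P_j|)$. Then $\#T(\mathcal B)\leq2\Gamma(\mathcal B)+4q$.
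\end{lem}

Take $\mathcal A$ from Lemma~\ref{antichain}, discard the blocks with $e_Q=0$, and put $u_Q=\sqrt{e_Q/E(Q)}\,b_Q$. We use the following observation. Consider nonnegative functions, $1$-Lipschitz for $d$, each vanishing outside the interior of a different member of $\mathcal A$. Their sum $u$ is their maximum, so it is $1$-Lipschitz for $d$. Consequently, for every time change $\phi$ and every interval $I$,
\begin{equation}\label{member}
\osc(u\circ\phi,I)\leq\osc(f\circ\phi,I).
\end{equation}

Let $K=512$. Call $Q\in\mathcal A$ \emph{light} if $e_Q\leq K$ and \emph{heavy} otherwise. Translate $Q_0$ into $\cX$ and apply Lemma~\ref{tools}(i) to the functions $u_Q/\sqrt K$ with $Q$ light. Their partial sums belong to $\cG$ by \eqref{member}, so
\begin{equation}\label{light}
\sum_{Q\text{ light}}e_Q\leq16K\cR .
\end{equation}
Suppose that there are heavy blocks $Q_1,\dots,Q_M$, with left endpoints $s_1<\dots<s_M$ and weights $e_1,\dots,e_M$. Put $N=\sum_ie_i$ and $s_0=\min Q_0-L$. Then $N>K$ and $M\leq N/K$. Also $N\leq2L$ by Lemma~\ref{antichain}, since $Q_0$ has fewer than $L$ descendants.

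\smallskip
\textit{A random time change.}
In case (a), if $\max u_{Q_i}>\sqrt K$, replace $u_{Q_i}$ by $\min(u_{Q_i},\sqrt K)$ and give $\lceil e_i/K\rceil$ extra copies to one point where it equals $\sqrt K$. In cases (b) and (c) we do nothing of this kind. Next, draw independent $U_1,\dots,U_M$, with $U_i$ uniform on $\{0,\dots,s_i-s_{i-1}\}$, and give one extra copy to each of the first $U_i$ integers of $[s_{i-1},s_i)$. List the integers $s_0,s_0+1,\dots$ in order, each followed by its extra copies, and let $\phi(1),\dots,\phi(n)$ be the first $n$ terms. This is a time change, and it is mild in cases (b) and (c). The integers of $[s_0,\max Q_0)$ occupy at most $4L+2N/K\leq n$ places, so all their copies appear.

Let $v=\sum_iu_{Q_i}\circ\phi$ and $I_i=\phi^{-1}([s_i,s_i+|Q_i|))$. The intervals $I_i$ are disjoint, and
\begin{equation}\label{Ii}
e_i\leq\sum_{x\in I_i}v(x)^2\leq4e_i,\qquad \#I_i\leq2|Q_i|+\frac{2e_i}K\leq2|Q_i|\,2^{e_i/K}.
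\end{equation}
Moreover $\min I_i$ is a deterministic number plus $U_1+\dots+U_i$. In cases (a) and (b) we have $0\leq v\leq\sqrt K$. So $v/\sqrt K\in\cG$ in all cases, by \eqref{member}. We claim that
\begin{equation}\label{ball}
\PP\big(\|v-z\|^2\leq N/8\big)\leq2^{-N/16}\qquad\text{for every }z\in\R^n .
\end{equation}

\smallskip
\textit{Proof of the claim.}
Since $\|v\|^2\leq4N$, we may assume that $\|z\|^2\leq6N$. Let $Z$ be the set of points $x$ at which the integer part of $(4/K)\sum_{y\leq x}z(y)^2$ increases. Then $\#Z\leq24N/K$. If $I_i$ does not meet $Z$, then $\sum_{I_i}z^2<K/4<e_i/4$, and \eqref{Ii} gives $\sum_{I_i}(v-z)^2\geq e_i/4$. So on the event in \eqref{ball} there are indices $i_1<\dots<i_q$ and points $\zeta_1<\dots<\zeta_q$ of $Z$ such that
$$
\sum_{j=1}^qe_{i_j}\geq N/2\qquad\text{and}\qquad\zeta_j\in I_{i_j}\ \text{ for all }j .
$$
There are at most $2^{M+24N/K}$ choices of indices and points. Fix one, let $\mathcal B=\{Q_{i_1},\dots,Q_{i_q}\}$, and put $i_0=0$, $r_j=i_j-i_{j-1}$ and $\delta_j=s_{i_j}-s_{i_{j-1}}$.

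By \eqref{Ii}, the condition $\zeta_j\in I_{i_j}$ forces $U_1+\dots+U_{i_j}$ into a deterministic set of at most $2|Q_{i_j}|2^{e_{i_j}/K}$ integers. One of the variables $U_i$ with $i_{j-1}<i\leq i_j$ is uniform on at least $\delta_j/r_j$ values. Conditionally on $U_1,\dots,U_{i_{j-1}}$, the sum therefore takes each value with probability at most $r_j/\delta_j$. Using $2r_j\leq2^{r_j}$ and $\sum_jr_j\leq M$, we see that the fixed choice is realized with probability at most
$$
\prod_{j=1}^q\min\Big\{1,\ 2r_j\,2^{e_{i_j}/K}\frac{|Q_{i_j}|}{\delta_j}\Big\}\leq2^{M+N/K-\Gamma(\mathcal B)} .
$$
Lemmas~\ref{antichain} and~\ref{span} give $\Gamma(\mathcal B)\geq\#T(\mathcal B)/2-2M\geq N/8-2M$. After summing over the choices, the binary logarithm of the probability in \eqref{ball} is at most
$$
4M+\frac{25N}K-\frac N8\leq\frac{29N}{512}-\frac N8\leq-\frac N{16}.
$$
This proves the claim.

\smallskip
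We apply Lemma~\ref{tools}(ii) to $v/\sqrt K$, with $b=4N/K$ and $r=N/(8K)$. This is allowed because $N>512$ implies $(N\log2)/16\geq b+2$. We get $N\leq16K\cR$. With \eqref{light} and Lemma~\ref{antichain}, this yields $V(Q_0)\leq64K\cR$, and (R-2) follows.

\medskip
\noindent$\bullet$ \textit{Proof of (R-3).}
By symmetry we may take $I=[1,\ell]$. Let $\epsilon=\osc(f,I)$ and let $\theta$ be the minimum to be bounded. We may assume that $\theta\geq8$. Put $w(x)=d(x,\ell)/\epsilon$ for $x\leq\ell$ and $w(x)=0$ for $x>\ell$. Then $0\leq w\leq1$, and $w(x)=1$ for $x\leq1$. Consider the numbers $q=4^j\ell\leq n/2$ with $j$ an integer and $j\geq\theta$. There are at least $e^{\theta/2}$ of them, because $\log(n/\ell)\geq e^\theta-1$. Define
$$
v_q(x)=\tfrac14\sqrt{\theta/q}\;w(x-q),\qquad x\in\cX .
$$
Since $\theta/q\leq\min(1,\epsilon^2)$, we have $v_q\in\cG$, with a translation as time change. The function $v_q$ takes its largest value on the whole of $[1,q]$ and vanishes beyond $2q$. Hence $\|v_q\|^2\leq\theta/8$ and, for $q'\geq4q$,
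$$
\|v_q-v_{q'}\|^2\geq(q'-2q)\frac{\theta}{16q'}\geq\frac\theta{32}.
$$
A ball of squared radius $\theta/200$ contains at most one $v_q$. Draw $q$ uniformly. As $\theta/2\geq\theta/8+2$, Lemma~\ref{tools}(ii) gives $\cR\geq\theta/400$. \qed

\subsection{Proof of Proposition~\ref{price}}
Let $f$ take the values $0$ and $1$ alternately on the cells of $m$. Then $\cN_2(f)\subset\cF_m$, and we are in case (b) above. It suffices to show that $\Delta(m)\leq C\cR$. Lemma~\ref{tools}(i), applied to the normalized indicators of the cells, gives $D\leq16\cR$. If $D\geq2$, then (R-3) with $\ell=\ell_1+1$ and $\ell=\ell_D+1$ bounds the two end terms.

Extend the first and last cells to half-lines. Let $\nu(Q)$ be the number of cells contained in the interior of a block $Q$. The bump $b_Q$ is the indicator of their union, so $E(Q)\geq(H+1)\nu(Q)$, with $E(Q)=0$ if $\nu(Q)=0$. The number of descendants of $Q$ with $\nu>0$ is at most $(H+1)\nu(Q)$. By induction in \eqref{V}, this number equals $V(Q)$.

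Let $1<j<D$, and let $l$ be an integer with $\ell_j\leq2^l\leq\ell^*_{j-1}/3$. Take the interval $[k2^l,(k+1)2^l)$ containing the first point of the $j$th cell. The corresponding triple is a descendant of a root, and the $j$th cell is the leftmost cell in its interior. Different pairs $(j,l)$ thus give different blocks, whence
$$
V^*\geq\sum_{1<j<D}\log_2^+(\ell^*_{j-1}/\ell_j)-3D .
$$
The sequence $(\ell_j^*)$ starts and ends at its maximum $n$. So the last sum is half the total variation of $(\log_2\ell_j^*)$, and $\Delta_0(m)\leq2V^*+7D$. We conclude with (R-2). \qed

\section{Appendix}\label{S6}

\subsection{Proof of Lemma~\ref{maximal}}
For $m\in\cM$ and $0<j<D$, put $w_j=2^{\max\{0,\min(k_j,k_{j+1})-2\}}$. Let $W_j$ be the set of the form $\{kw_j,\dots,(k+1)w_j-1\}$, $k\in\Z$, which contains $t_j$. Put $W_0=\{0\}$ and $W_D=\{n\}$. The \emph{skeleton} of $m$ is $\sigma=(D,(k_j),(W_j))$. With $k_j^*=\lfloor\log_2\ell_j^*\rfloor$ and $\bar k=\lfloor\log_2n\rfloor$, its weight is
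$$
\rho(\sigma)=D+\sum_{j=1}^{D-1}|k^*_{j+1}-k^*_j|+\log_2(1+\bar k-k_1)+\log_2(1+\bar k-k_D).
$$
Since $1+\bar k-k_j\leq2\log(en/\ell_j)$, we have $\rho(\sigma)\leq3\Delta(m)$.

We first count the skeletons. Fix $D$ and $(k_j)$. Given $W_{j-1}$, the point $t_j$ lies in a known set of $2^{k_j+1}$ consecutive integers. So there are at most
$$
2^{k_j+1}/w_j+1\leq9\cdot2^{\max(0,\,k_j-k_{j+1})}
$$
possibilities for $W_j$. For $j\leq D-2$ this is at most $9\cdot2^{|k^*_j-k^*_{j+1}|}$. For $j=D-1$ and $D\geq3$, we get the same bound by locating $t_{D-1}$ from $t_D=n$. For $D=2$, we locate $t_1$ from the side of the shorter cell, which leaves at most $9$ possibilities. Altogether there are at most $2^{4\rho}$ sequences $(W_j)$. The sequence $(k_j)$ is determined by $k_1$, $k_D$ and the increments of $(k_j^*)$. Therefore
\begin{equation}\label{kraft}
\sum_\sigma2^{-7\rho(\sigma)}\leq\sum_{D\geq1}8^{-D}\Big(\sum_{k\in\Z}8^{-|k|}\Big)^{D-1}\Big(\sum_{k\geq1}k^{-3}\Big)^2\leq1 .
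\end{equation}

Now fix a skeleton, and put
$$
X_j=\sup\Big\{\sum_{s<i\leq t}\xi_i(a):\ a\in\mathbb A_{k_j},\ s\in W_{j-1},\ t\in W_j\Big\}.
$$
Every such interval $(s,t]$ contains the core $(\max W_{j-1},\min W_j]$, which has at least $\ell_j-2\cdot2^{k_j-2}\geq2^{k_j-1}$ points. For fixed $a$, the sum splits into the core, a left extension and a right extension, and these three parts are independent. By \eqref{xi}, the exponential of the sum over a growing extension is a nonnegative supermartingale starting from $1$. Its maximum exceeds $x$ with probability at most $1/x$, so the square root of this maximum has expectation at most $2$. On the core we use \eqref{xi} and Jensen's inequality. If $\bar u_j$ is the mean of the $u_i$ over the core, we obtain
$$
\E e^{X_j/2}\leq4\sum_{a\in\mathbb A_{k_j}}\exp\Big(-\frac{2^{k_j}(a-\bar u_j)^2}{64}\Big)\leq4\big(1+\sqrt{64\pi}\big)\leq64 .
$$
The variable $X_j$ depends only on the indices in $(\min W_{j-1},\max W_j]$. As the cores are nonempty, the $X_j$ with $j$ even are independent, and so are those with $j$ odd. By the Cauchy--Schwarz inequality,
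$$
\E\exp\Big(\frac14\sum_{j=1}^DX_j\Big)\leq8^D\leq2^{3\rho(\sigma)} .
$$
If $m$ has skeleton $\sigma$ and $g\in G_m$, then $\sum_i\xi_i(g(i))\leq\sum_jX_j$ and $e^{-21\Delta(m)}\leq e^{-7\rho(\sigma)}\leq2^{-10\rho(\sigma)}$. Summing over the skeletons and using \eqref{kraft} gives $\E e^{\Xi/4}\leq1$. \qed

\subsection{Proof of Lemma~\ref{antichain}}
We send a budget $\beta$ down the tree, starting with $\beta(Q_0)=0$. At a visited block $Q$, if $\beta(Q)+1\geq S(Q)$, we stop, put $Q$ in $\mathcal A$, and set $e_Q=V(Q)\leq E(Q)$. This always happens at level $0$. Otherwise we visit each child $Q'$ with
$$
\beta(Q')=\frac{\beta(Q)+1}{S(Q)}\,V(Q').
$$
Thus $\beta\leq V$ at every visited block. If we do not stop at $Q$, the sum of $\beta+V$ over its children is $\beta(Q)+1+S(Q)$, which is at least $\beta(Q)+V(Q)$. Hence
$$
2\sum_{Q\in\mathcal A}e_Q\geq\sum_{Q\in\mathcal A}\{\beta(Q)+V(Q)\}\geq V(Q_0).
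$$
For $Q\in\mathcal A$ we have $e_Q\leq1+S(Q)\leq\beta(Q)+2$. Each block at which we do not stop creates one unit of budget, which ends up divided among its descendants in $\mathcal A$. So for $\mathcal B\subset\mathcal A$, the sum of $\beta$ over $\mathcal B$ is at most $\#T(\mathcal B)-\#\mathcal B$. It follows that $\sum_{Q\in\mathcal B}e_Q\leq\#T(\mathcal B)+\#\mathcal B\leq2\,\#T(\mathcal B)$. \qed

\subsection{Proof of Lemma~\ref{span}}
Let $Q\in T(\mathcal B)$, and let $P_j$ be the leftmost member of $\mathcal B$ contained in $Q$. Call $Q$ \emph{leading} if $\delta_j\geq|Q|$. For each $j$ there are at most $1+\log_2^+(\delta_j/|P_j|)$ such blocks. So there are at most $q+\Gamma(\mathcal B)$ leading blocks in all.

Suppose that $Q$ has length $r$ and is not leading. Since $\delta_1\geq L\geq r$, we have $j\geq2$, and $|P_{j-1}|\leq\delta_j<r$. Hence $P_{j-1}$ lies in the descendant of $Q_0$ of length $r$ immediately to the left of $Q$. The members of $T(\mathcal B)$ of length $r$ therefore form chains of adjacent blocks, each made of one leading block followed by blocks which are not leading. Over all lengths, the first and last blocks of the chains number at most $2(q+\Gamma(\mathcal B))$.

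Any other block of length $r$ is not leading, and neither is its right neighbour. It is thus covered by intervals $[x_{j-1},x_j]$ with $\delta_j<r$. So there are at most $\sum_{j:\delta_j<r}\delta_j/r$ such blocks. The possible lengths $r$ form a geometric sequence with ratio $2$, and summing over them gives at most $2q$. Therefore $\#T(\mathcal B)\leq2\Gamma(\mathcal B)+4q$. \qed

\end{document}
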